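\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bP}{\bm{P}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bT}{\bm{\Gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cl}{\bP\,\#\,\bC}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Necessary and Sufficient Condition for Finite-Gain Feedback Stability of a Class of Nonlinear Negative Imaginary Systems}
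\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for finite-gain $\cL_2$ stability of a positive feedback loop of two stable nonlinear negative imaginary (NI) systems, one of them strict. The systems are assumed to have globally Lipschitz static characteristics, attained uniformly on slow inputs, and the loop is assumed to satisfy a high-frequency invertibility condition. Large nonlinear feedthrough is allowed, and no state-space model is needed. The condition involves only the static characteristics and the feedthrough maps. It corrects and sharpens a sufficient condition of Zhao, Chen and Khong. Two counterexamples show that their statement needs additional regularity at both zero and infinite frequency. We also show that their definition of negative imaginariness forces a static characteristic to be linear, whereas the definition used here admits structures with nonlinear springs.
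\end{abstract}

\section{Introduction}
Flexible structures with colocated force inputs and position outputs are the standard examples of negative imaginary (NI) systems \cite{LP08,PL10}. The appeal of the linear theory is that stability of a positive feedback loop can be decided from two frequencies. Under restrictions on the feedthrough, a loop of an NI and a strictly NI (SNI) system is stable exactly when its DC loop gain is below one \cite{LP08}. These restrictions were removed in \cite{LC17}. For irrational transfer functions, integral quadratic constraints (IQCs) at zero and infinite frequency characterize stability along a gain homotopy \cite{KPR18}.

Nonlinear extensions have followed two routes. The first concerns the unforced loop. It includes the theory of counterclockwise (CCW) dynamics, where steady-state responses predict convergence and multistability \cite{An06,An07}, and that of input-output Hamiltonian systems \cite{vdS11,vdS16}. Storage functions give sufficient conditions for asymptotic stability. These use a contractive steady-state loop \cite{GP22,SPV20}, dynamic supply rates \cite{KCL22}, or a positive definite reshaped energy \cite{SM26}. The second route concerns finite-gain stability of operators. Zhao, Chen and Khong \cite{ZCK} defined NI operators through integrals over frequency bands. Their Theorem~1 asserts stability under a small instantaneous loop gain and an IQC on time integrals of the signals. A sufficient condition for a different NI notion, valid outside an exceptional set of inputs, is given in \cite{vdE25}. To our knowledge, neither route has produced an exact test for finite-gain stability.

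In this study we obtain such a test (Theorem~\ref{thm:main}). It applies to stable NI systems, one of them strict, that have Lipschitz static characteristics $p$ and $c$ and satisfy a high-frequency condition (Assumptions~\ref{ass:ni} and~\ref{ass:hf}). The loop is stable if and only if $|\xi-c(p(\xi))|/|\xi|$ is bounded away from zero and an explicit static potential has a local minimum at the origin. For scalar systems with high-frequency loop gain below one, this reads
\[
\sup_{\xi\neq0}\,c(p(\xi))/\xi<1 .
\]
Compared with \cite[Theorem~1]{ZCK}, the condition is exact, requires no quadratic separator, and allows the instantaneous loop gain to exceed one. It also covers nonlinear static characteristics, which the definition in \cite{ZCK} turns out to exclude (Proposition~\ref{prop:rigid}). Our regularity hypotheses at zero and infinite frequency are not made in \cite{ZCK}. Some such hypotheses are unavoidable, because the theorem there is false as stated (Proposition~\ref{prop:counter}).

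Several ideas are borrowed. The separation into low, middle and high frequencies comes from \cite{KPR18,ZCK}, and the continuation argument from \cite{MR97}. Our potential is an input-output counterpart of the interconnection energies and Legendre transforms in \cite{An06,vdS11,vdS16}. Extracting a potential from slow and fast test processes is a classical device in thermodynamics \cite{Co64}.

Section~\ref{sec:pre} fixes notation and the regularity notions. Section~\ref{sec:ni} introduces the NI property and relates it to earlier ones. Section~\ref{sec:main} contains the main theorem, its proof and its corollaries. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}
\subsection{Basic Notation}
Signals are real, vector valued, defined on $[0,\infty)$ and extended by zero to negative times. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $\cL_2$ norm and inner product, and $\hat u$ for the unitary Fourier transform. Truncation to $[0,T]$ is $\bT_T$, and $\cL_{2e}$ is the extended space. Let $\cS$ be the set of locally absolutely continuous $v\in\cL_2$ with $v(0)=0$ and $\dot v\in\cL_2$. Such signals tend to zero. The letter $K$ denotes constants that may change from line to line.

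For $h>0$ put
\[
\Delta_hu=u-u(\cdot-h),\qquad \mu_h(u)=\sup_{0<s\le h}\|\Delta_su\|,\qquad \bA_hu=\frac1h\int_0^hu(\cdot-s)\,ds,
\]
and let $\mu=\mu_1$. A signal is slow when $\mu(u)$ is small relative to $\|u\|$. For $u\in\cL_2$ and $v\in\cS$ we have $\bA_hu\in\cS$ and
\begin{equation}\label{eq:avg}
\|u-\bA_hu\|\le\mu_h(u)\le2\|u\|,\qquad \|\tfrac{d}{dt}\bA_hu\|\le\mu_h(u)/h,\qquad \mu_h(v)\le h\|\dot v\|.
\end{equation}
Let $\bQ_{a,b}$ be the orthogonal projection of $\cL_2(\R)$ onto the frequencies $a\le|\omega|\le b$. The frequency response of $\bA_{4/b}$ has modulus at most $1/2$ for $|\omega|\ge b$. Hence
\begin{equation}\label{eq:band}
\|\bQ_{b,\infty}u\|\le2\mu_{4/b}(u),\qquad \mu(u)\le a\|u\|+2\|\bQ_{a,b}u\|+4\mu_{4/b}(u).
\end{equation}

A \emph{field} is a globally Lipschitz map $f:\R^m\to\R^m$ with $f(0)=0$. It acts on signals pointwise. It is a \emph{gradient field} if $f=\nabla\Phi$ for some $\Phi$, and then $\ip{\dot v}{f(v)}=0$ for all $v\in\cS$. It is \emph{strongly monotone} if $(\xi-\zeta)^T(f(\xi)-f(\zeta))\ge\lambda|\xi-\zeta|^2$ for some $\lambda>0$ and all $\xi,\zeta$. In that case $f$ is bijective and $f^{-1}$ is a strongly monotone field. We recall the Legendre transform in the following form.

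\begin{lemma}\label{lem:leg}
If a gradient field is bijective with Lipschitz inverse, then the inverse is a gradient field.
\end{lemma}
\begin{proof}
Let $f=\nabla\Phi$ and $\Psi(x)=x^Tf^{-1}(x)-\Phi(f^{-1}(x))$. For $x=f(\xi)$ and $x'=f(\xi')$,
\[
\Psi(x')-\Psi(x)=(x'-x)^T\xi'+\big[x^T(\xi'-\xi)-\Phi(\xi')+\Phi(\xi)\big]=(x'-x)^T\xi+O(|x'-x|^2).\qedhere
\]
\end{proof}

\subsection{Nonlinear Systems}
A \emph{system} is a causal map $\bP:\cL_{2e}^n\to\cL_{2e}^n$ with $\bP0=0$. It is \emph{stable} if $\|\bP\|:=\sup_{0\ne u\in\cL_2}\|\bP u\|/\|u\|$ is finite. The loop $\cl$ is given by $u_1=d_1+\bC u_2$ and $u_2=d_2+\bP u_1$. With $d=(d_2,d_1)$, these equations read $\bF u=d$, where
\[
\bF(u_1,u_2)=(u_2-\bP u_1,\;u_1-\bC u_2).
\]
The loop is \emph{well-posed} if $\bF$ has a causal inverse on $\cL_{2e}^{2n}$. It is \emph{stable} if this inverse is also stable.

The next two definitions describe a system near zero and infinite frequency.

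\begin{definition}[Static Characteristic]\label{def:char}
A field $p$ is the characteristic of a stable system $\bP$ if for every $\epsilon>0$ there is $M$ such that $\|\bP u-p(u)\|\le\epsilon\|u\|+M\mu(u)$ for all $u\in\cL_2$.
\end{definition}
Since $p$ is Lipschitz, for any numbers $r_k>0$ this gives
\begin{equation}\label{eq:slow}
\|u_k\|=O(r_k),\ \ \mu(u_k)=o(r_k)\quad\Longrightarrow\quad\|\bP u_k-p(u_k)\|+\mu(\bP u_k)=o(r_k).
\end{equation}

\begin{definition}[High-Frequency Gain]\label{def:hf}
For a stable system $\bP$, let $\gamma_\infty(\bP)$ be the infimum of all $\gamma>0$ with both of the following properties.
\begin{itemize}
\item[(H1)] There is $M$ such that $\|\Delta_h\bP u\|\le\gamma\|\Delta_hu\|+Mh\|u\|$ for all $u\in\cL_2$ and $h>0$.
\item[(H2)] For each $T>0$ there is $\theta>0$ such that $\|\bT_{t+\theta}(\bP u-\bP u')\|\le\gamma\|\bT_{t+\theta}(u-u')\|$ whenever $0\le t\le T$ and $\bT_tu=\bT_tu'$.
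\end{itemize}
\end{definition}
The gain $\gamma_\infty$ is subadditive and absolutely homogeneous. Property (H2) bounds Willems' instantaneous gain $\gamma(\bP)$ \cite{Wi71}, which is the gain used in \cite{ZCK}. Both definitions are easy to check for state-space models.

\begin{lemma}\label{lem:ss}
Let $\bP$ be given by $\dot x=\varphi(x,u)$, $x(0)=0$, $y=\psi(x,u)$, with $\varphi,\psi$ globally Lipschitz and zero at the origin. Suppose there are a Lipschitz map $\bar x$ with $\bar x(0)=0$ and constants $K_0,\lambda>0$ such that, for every constant input $\xi$ and every initial state,
\[
|x(t)-\bar x(\xi)|\le K_0e^{-\lambda t}|x(0)-\bar x(\xi)|.
\]
Then $\|x\|+\|\dot x\|\le K\|u\|$, and $\bP$ is stable with characteristic $\xi\mapsto\psi(\bar x(\xi),\xi)$. Moreover, $\gamma_\infty(\bP)\le\ell$, where $\ell$ is the Lipschitz constant of $\psi$ in $u$.
\end{lemma}
\begin{proof}
Choose $T$ with $K_0e^{-\lambda T}\le1/2$. Let $v=\bA_1u$, $I_k=[kT,(k+1)T]$, $e_k=|x(kT)-\bar x(v(kT))|$ and $b_k=\|u-v\|_{\cL_2(I_k)}+\|\dot v\|_{\cL_2(I_k)}$. On $I_k$, compare $x$ with the solution that starts from $x(kT)$ under the constant input $v(kT)$. Gronwall's inequality gives
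\[
e_{k+1}\le e_k/2+Kb_k,\qquad \sup_{I_k}|x-\bar x(v)|\le K(e_k+b_k).
\]
As $e_0=0$, summing squares and using \eqref{eq:avg} yields $\|x-\bar x(u)\|\le K\mu(u)$. This proves the bound on $x$ and $\dot x$, stability, and the formula for the characteristic. Property (H1) follows from $\|\Delta_hy\|\le\ell\|\Delta_hu\|+Kh\|\dot x\|$. For (H2), Gronwall's inequality shows that on a window of length $\theta$ the norm of the state difference is $O(\theta)$ times that of the input difference.
\end{proof}

\section{Nonlinear Negative Imaginariness}\label{sec:ni}
For $0\le a\le b<\infty$, the form
\[
B_{a,b}(u,y)=\ip{\bQ_{a,b}u}{\tfrac{d}{dt}\bQ_{a,b}y}=2\,\mathrm{Re}\int_a^b\hat u^*\,j\omega\hat y\,d\omega
\]
is bounded and skew-symmetric on $\cL_2$. We attach the word ``band'' to the notions of \cite{ZCK}.

\begin{definition}[Band Negative Imaginariness \cite{ZCK}]
A stable system $\bP$ is band NI if there are $0<a^*\le b^*$ such that $B_{a,b}(u,\bP u)\ge0$ for all $u\in\cL_2$, $a\in(0,a^*]$ and $b\in[b^*,\infty)$. It is band SNI if the lower bound $0$ can be replaced by $\epsilon(a,b)\|\bQ_{a,b}u\|^2$ with $\epsilon(a,b)>0$.
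\end{definition}

Our definition involves only the total work $\int u^T\dot y\,dt$. Since $u$ and $y$ need not be differentiable, the derivative is moved onto a smooth approximation of $u$.

\begin{definition}[Weak Negative Imaginariness]
A \emph{test sequence} consists of $u_k\in\cL_2$, $v_k\in\cS$ and $r_k>0$ with
\[
\|u_k\|+\|\dot v_k\|=O(r_k),\qquad\|u_k-v_k\|=o(r_k).
\]
For a stable system $\bP$ put $w_k(\bP)=-r_k^{-2}\ip{\dot v_k}{\bP u_k}$. We call $\bP$ weakly NI if $\liminf w_k(\bP)\ge0$ for every test sequence. We call it weakly SNI if, in addition, $w_k(\bP)\to0$ implies $\mu(\bP u_k)=o(r_k)$.
\end{definition}
Strictness thus says that the output is slow when the work is negligible. Every test sequence satisfies $\mu_h(u_k)\le h\|\dot v_k\|+o(r_k)$. By \eqref{eq:band}, it therefore has the property
\begin{equation}\label{eq:mid}
\|\bQ_{a,b}u_k\|=o(r_k)\ \text{ for all small $a>0$ and large $b$}\quad\Longrightarrow\quad\mu(u_k)=o(r_k).
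\end{equation}

\begin{proposition}\label{prop:cone}
Weakly NI systems form a convex cone. It contains every gradient field $f$, and $w_k(f)\to0$. Every weakly NI system satisfies
\begin{equation}\label{eq:cyc}
\ip{\dot v}{\bP v}\le0\qquad\text{for all }v\in\cS.
\end{equation}
\end{proposition}
\begin{proof}
The quantity $w_k$ is linear in the system, and $\ip{\dot v_k}{f(u_k)}=\ip{\dot v_k}{f(u_k)-f(v_k)}=o(r_k^2)$. For \eqref{eq:cyc}, take $u_k=v_k=v$ and $r_k=1$.
\end{proof}

\subsection{Relations to Band NI Systems and CCW Dynamics}
\begin{lemma}\label{lem:rel}
A stable system $\bP$ is weakly NI in each of the following cases.
\begin{itemize}
\item[(a)] $\bP$ is band NI and $\gamma_\infty(\bP)<\infty$.
\item[(b)] There are $K$ and $\epsilon\ge0$ such that, for all $u\in\cL_2$, the output $y=\bP u$ lies in $\cS$, $\|\dot y\|\le K\|u\|$ and $\ip{u}{\dot y}\ge\epsilon\|\dot y\|^2$. If $\epsilon>0$, then $\bP$ is weakly SNI.
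\item[(c)] $\bP$ is globally Lipschitz on $\cL_2$ and satisfies \eqref{eq:cyc}.
\end{itemize}
\end{lemma}
\begin{proof}
Take a test sequence and let $y_k=\bP u_k$.

(a) Letting $a\to0$ gives $B_{0,b}(u_k,y_k)\ge0$ for $b\ge b^*$. By \eqref{eq:band},
\[
-\ip{\dot v_k}{y_k}=B_{0,b}(v_k,y_k)-\ip{\dot v_k}{\bQ_{b,\infty}y_k}\ge-b\|u_k-v_k\|\|y_k\|-2\|\dot v_k\|\,\mu_{4/b}(y_k).
\]
By (H1), $\mu_{4/b}(y_k)\le Kr_k/b+o(r_k)$. Hence $\liminf w_k\ge-K/b$, and we let $b\to\infty$.

(b) We have $-\ip{\dot v_k}{y_k}=\ip{v_k}{\dot y_k}\ge\epsilon\|\dot y_k\|^2+o(r_k^2)$, and $\mu(y_k)\le\|\dot y_k\|$.

(c) We have $\ip{\dot v_k}{y_k}=\ip{\dot v_k}{\bP v_k}+o(r_k^2)$.
\end{proof}
The last inequality in (b) is the CCW inequality of \cite{An06} when $\epsilon=0$, and the output strict inequality of \cite{SPV20} when $\epsilon>0$. The following systems will serve as comparison models.

\begin{example}\label{ex:R}
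For a strongly monotone gradient field $f$, define $\bR_f:u\mapsto x$ by
\[
\dot x=u-f^{-1}(x),\qquad x(0)=0.
\]
Since $f^{-1}$ is strongly monotone, Lemma~\ref{lem:ss} applies. Thus $\bR_f$ is stable, has characteristic $f$, and $\gamma_\infty(\bR_f)=0$. By Lemma~\ref{lem:leg}, $\ip{u}{\dot x}=\|\dot x\|^2$, so $\bR_f$ is weakly SNI. Also, $u=\dot x+f^{-1}(x)$ gives $\mu(u)\le K\|\dot x\|$. The proof of Lemma~\ref{lem:rel}(b) then shows that
\begin{equation}\label{eq:Rstrict}
w_k(\bR_f)\to0\quad\Longrightarrow\quad\mu(u_k)=o(r_k).
\end{equation}
\end{example}

The band definition is much more restrictive.

\begin{proposition}\label{prop:rigid}
If a band NI system $\bP$ has a characteristic $p$, then $p$ is linear.
\end{proposition}
\begin{proof}
Fix $a>0$ and a compactly supported $v\in\cS$, and let $u=v(\cdot/T)$. For large $T$, the band inequality with $b\to\infty$ gives $\ip{\bQ_{a/T,\infty}\dot u}{\bP u}\le0$. Here $\|\dot u\|=O(T^{-1/2})$ and, by \eqref{eq:slow}, $\|\bP u-p(u)\|=o(T^{1/2})$. Rescaling time and letting $T\to\infty$ gives $\ip{\bQ_{a,\infty}\dot v}{p(v)}\le0$.

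Reversing $v$ in time changes the sign of this expression, so it vanishes for all $a>0$. Thus $\mathrm{Im}\,(\hat v^*\widehat{p(v)})=0$ almost everywhere. By density, this holds for all $v\in\cL_2$. For $v=\xi1_{[0,1]}+\zeta1_{(1,2]}$ it becomes
\[
|\widehat{1_{[0,1]}}|^2\,\big(\zeta^Tp(\xi)-\xi^Tp(\zeta)\big)\sin\omega=0.
\]
Hence $\zeta^Tp(\xi)=\xi^Tp(\zeta)$, which is linear in $\xi$ for every $\zeta$.
\end{proof}

\subsection{Reduction to the LTI Case}
\begin{proposition}\label{prop:lti}
Let $\bG$ be a linear time-invariant (LTI) system with transfer matrix $\hat G\in\mathcal H_\infty$. Then $\gamma_\infty(\bG)\le\limsup_{\omega\to\infty}\bar\sigma(\hat G(j\omega))$. Suppose also that $\hat G(j\omega)$ is continuous in $\omega\in\R$. Then $\bG$ has characteristic $\hat G(0)$. In that case it is weakly NI if $j(\hat G(j\omega)-\hat G(j\omega)^*)\ge0$ for all $\omega>0$, and weakly SNI if this inequality is strict.
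\end{proposition}
\begin{proof}
Suppose $\bar\sigma(\hat G(j\omega))\le\gamma$ for $|\omega|\ge b$. Splitting the spectrum at $b$ gives (H1) with $M=b\|\bG\|$. For every $\sigma>0$, the gain on a window of length $\theta$ is at most $e^{\sigma\theta}\sup_\omega\bar\sigma(\hat G(\sigma+j\omega))$. By the Poisson formula, this supremum is at most $\gamma+2b\|\bG\|/(\pi\sigma)$. So (H2) holds for every constant larger than $\gamma$.

Now assume continuity. Given $\epsilon>0$, for small $a$ we have $\|\bG u-\hat G(0)u\|\le\epsilon\|u\|+2\|\bG\|\|\bQ_{a,\infty}u\|$, and $\|\bQ_{a,\infty}u\|\le2\lceil4/a\rceil\mu(u)$ by \eqref{eq:band}. This gives the characteristic. Finally,
\[
-\ip{\dot v}{\bG v}=\int_0^\infty\omega\,\hat v^*j(\hat G-\hat G^*)\hat v\,d\omega,
\]
so Lemma~\ref{lem:rel}(c) applies. In the strict case, $w_k\to0$ forces $\|\bQ_{a,b}u_k\|=o(r_k)$ for all $0<a<b<\infty$. Then \eqref{eq:mid} and \eqref{eq:slow} finish the proof.
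\end{proof}

\section{Main Result}\label{sec:main}
We first recall the statement to be improved. Write $\bar u=\int_0^\infty u\,dt$. For Hermitian $\Xi$, let $q(y,u)=\left[\begin{smallmatrix}y\\u\end{smallmatrix}\right]^T\Xi\left[\begin{smallmatrix}y\\u\end{smallmatrix}\right]$. Theorem~1 of \cite{ZCK} concerns locally Lipschitz systems with $\bP$ band SNI, $\bC$ band NI, and $\gamma(\bP)<\alpha$, $\gamma(\bC)<\alpha^{-1}$ for some $\alpha>0$. It asserts stability if there are $\Xi$ and $\epsilon>0$ such that
\begin{equation}\label{eq:iqc}
q(\overline{\bP u},\bar u)\le-\epsilon|\bar u|^2,\qquad q(\bar u,\overline{\tau\bC u})\ge0\quad(0\le\tau\le1),
\end{equation}
whenever the input and output involved lie in $\cL_1\cap\cL_2$. We work under the following assumptions instead.

\begin{assumption}\label{ass:ni}
The systems $\bP$ and $\bC$ are stable and have characteristics $p$ and $c$. Either (a) $\bP$ is weakly SNI and $\bC$ is weakly NI, or (b) $\bP$ is band SNI and $\bC$ is band NI.
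\end{assumption}

\begin{assumption}\label{ass:hf}
There are gradient fields $p_\infty,c_\infty$ and constants $\alpha,\beta>0$, $\rho\in(0,1)$ such that $\gamma_\infty(\bP-p_\infty)<\alpha$, $\gamma_\infty(\bC-c_\infty)<\beta$, and
\[
F_\infty(\xi_1,\xi_2)=(\xi_2-p_\infty(\xi_1),\;\xi_1-c_\infty(\xi_2))
\]
is a bijection of $\R^{2n}$ with
\begin{equation}\label{eq:hf}
|\xi-\zeta|_+\le\rho\,|F_\infty(\xi)-F_\infty(\zeta)|_-\qquad\text{for all }\xi,\zeta.
\end{equation}
Here $|\xi|_\pm=|\Sigma^{\pm1/2}\xi|$ and $\Sigma=\mathrm{diag}(\alpha I_n,\beta I_n)$.
\end{assumption}

\begin{remark}\label{rem:cases}
Assumption~\ref{ass:hf} holds in two simple situations.
\begin{itemize}
\item[(I)] $\gamma_\infty(\bP)$ and $\gamma_\infty(\bC)$ are finite with product below one. Take $p_\infty=c_\infty=0$ and $\rho=\sqrt{\alpha\beta}<1$.
\item[(II)] $\gamma_\infty(\bP-p_\infty)=\gamma_\infty(\bC-c_\infty)=0$ for gradient fields $p_\infty,c_\infty$, and $F_\infty$ has a Lipschitz inverse. Take $\alpha=\beta$ small. The feedthrough maps $p_\infty,c_\infty$ may then be arbitrarily large.
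\end{itemize}
\end{remark}

Define three fields on $\R^{2n}$ by
\[
F_0(\xi_1,\xi_2)=(\xi_2-p(\xi_1),\;\xi_1-c(\xi_2)),\qquad g=F_\infty+\Sigma,\qquad f=g-F_0.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:ni} and~\ref{ass:hf} hold. Then $\cl$ is well-posed, and $f$ and $g$ are bijections whose inverses are gradient fields. Define $W$ by $W(0)=0$ and $\nabla W=f^{-1}-g^{-1}$. The loop $\cl$ is stable if and only if
\begin{itemize}
\item[(i)] $\displaystyle\inf_{0\ne\xi\in\R^n}|\xi-c(p(\xi))|/|\xi|>0$, and
\item[(ii)] $W$ has a local minimum at the origin.
\end{itemize}
\end{theorem}

\begin{remark}
Once the assumptions hold, masses, damping and resonant frequencies play no role in the test. Neither time invariance nor a finite incremental gain is assumed. If the static maps are differentiable at the origin, (ii) becomes a matrix condition (Corollary~\ref{cor:diff}).
\end{remark}

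\subsection{Proof of the Main Result}
We show that (i) is equivalent to an a priori estimate, and then deform the loop into a gradient flow with the same characteristics. For a stable system $\bL$, put $m(\bL)=\inf_{0\neq u\in\cL_2}\|\bL u\|/\|u\|$.

Condition (i) is equivalent to
\begin{equation}\label{eq:F0}
|F_0(\xi)|\ge\delta|\xi|\qquad\text{for some $\delta>0$ and all }\xi\in\R^{2n}.
\end{equation}
Indeed, $|\xi_1-c(p(\xi_1))|\le K|F_0(\xi)|$ and $|\xi_2|\le|F_0(\xi)|+K|\xi_1|$, so (i) implies \eqref{eq:F0}. For the converse, take $\xi_2=p(\xi_1)$.

\begin{proposition}\label{prop:apriori}
Under Assumptions~\ref{ass:ni} and~\ref{ass:hf}, $\cl$ is well-posed, and $m(\bF)>0$ if and only if (i) holds.
\end{proposition}
\begin{proof}
\emph{Well-posedness.} Let $\bG=\mathrm{diag}(\bP-p_\infty,\bC-c_\infty)$, so that $\bF=F_\infty-\bG$. Measure its inputs in $\|\cdot\|_+$ and its outputs in $\|\cdot\|_-$. Then $\bG$ satisfies (H1) and (H2) with $\gamma=1$. The loop equation is $u=F_\infty^{-1}(d+\bG u)$. Suppose it has been solved on $[0,t]$, where $0\le t\le T$. By (H2) and \eqref{eq:hf}, its right side is a $\rho$-contraction on the set of $\cL_2$ extensions of that solution to $[0,t+\theta]$. Finitely many steps give a unique solution on $[0,T]$, and it depends only on $\bT_Td$.

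\emph{Necessity of (i).} The pulse $u=\xi1_{[0,T]}$ has $\mu(u)\le\sqrt2|\xi|$. By \eqref{eq:slow}, $T^{-1/2}\|\bF u\|\to|F_0(\xi)|$ as $T\to\infty$. Hence $|F_0(\xi)|\ge m(\bF)|\xi|$.

\emph{Sufficiency of (i).} Suppose $m(\bF)=0$. Choose $u_k=(u_{k1},u_{k2})\in\cL_2$ with $r_k=\|u_k\|>0$ and $\|\bF u_k\|\le h_kr_k$, where $0<h_k\to0$. Apply $\Delta_h$ to $F_\infty(u_k)=\bF u_k+\bG u_k$. By \eqref{eq:hf} and (H1),
\[
\|\Delta_hu_k\|_+\le\rho\big(2\|\bF u_k\|_-+\|\Delta_hu_k\|_++Khr_k\big).
\]
Since $\rho<1$, we get $\mu_h(u_k)\le K(h+h_k)r_k$ for all $h>0$. Set $v_k=\bA_{h_k}u_k$. By \eqref{eq:avg},
\[
\|u_k-v_k\|\le Kh_kr_k,\qquad\|\dot v_k\|\le Kr_k.
\]
So $(u_{ki},v_{ki},r_k)$ is a test sequence for $i=1,2$. We use the first for $\bP$ and the second for $\bC$. By the choice of $u_k$,
\begin{equation}\label{eq:loop}
\|\bP u_{k1}-u_{k2}\|+\|\bC u_{k2}-u_{k1}\|=o(r_k).
\end{equation}

We claim that $\mu(\bP u_{k1})=o(r_k)$. In case (a), \eqref{eq:loop} gives
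\[
w_k(\bP)+w_k(\bC)=-r_k^{-2}\big(\ip{\dot v_{k1}}{v_{k2}}+\ip{\dot v_{k2}}{v_{k1}}\big)+o(1)=o(1).
\]
Both terms on the left have nonnegative lower limit. Hence $w_k(\bP)\to0$, and strictness gives the claim. In case (b), \eqref{eq:loop} and skew-symmetry give
\[
B_{a,b}(u_{k1},\bP u_{k1})+B_{a,b}(u_{k2},\bC u_{k2})=o(r_k^2)
\]
for each fixed band. Hence $\|\bQ_{a,b}u_{k1}\|=o(r_k)$ for all small $a$ and large $b$. The claim follows from \eqref{eq:mid} and \eqref{eq:slow}.

The claim and \eqref{eq:loop} give $\mu(u_{k2})=o(r_k)$. Then \eqref{eq:slow} for $\bC$ and \eqref{eq:loop} give $\mu(u_{k1})=o(r_k)$. Applying \eqref{eq:slow} to both systems, we obtain $\|F_0(u_k)\|\le\|\bF u_k\|+o(r_k)=o(r_k)$. This contradicts \eqref{eq:F0}.
\end{proof}

The next lemma is the usual continuation argument \cite{MR97}.

\begin{lemma}\label{lem:hom}
Let $\bL_0,\bL_1$ be stable systems and $\bL_\tau=(1-\tau)\bL_0+\tau\bL_1$. Suppose that, for every $\tau\in[0,1]$, $\bL_\tau$ is causally invertible and $m(\bL_\tau)>0$. Then $\bL_0^{-1}$ is stable if and only if $\bL_1^{-1}$ is.
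\end{lemma}
\begin{proof}
The function $\tau\mapsto m(\bL_\tau)$ is Lipschitz, so it has a positive minimum $m_*$. If $\bL_\tau^{-1}$ is stable, its gain is at most $1/m_*$. By causality, for all $u\in\cL_{2e}$ and $T>0$,
\[
\|\bT_T\bL_{\tau'}u\|\ge\big(m_*-|\tau-\tau'|\,\|\bL_1-\bL_0\|\big)\|\bT_Tu\|.
\]
Stability of the inverse therefore propagates across $[0,1]$ in steps of fixed length.
\end{proof}

To build the comparison loop, we need to know which fields can be characteristics.

\begin{lemma}\label{lem:convex}
Let $\bP$ be weakly NI with characteristic $p$, and let (H1) hold with constant $\gamma$. Then $p+\gamma I$ is the gradient of a convex function.
\end{lemma}
\begin{proof}
\emph{Slow cycles.} Let $z:[0,1]\to\R^n$ be a Lipschitz path from $0$ to $0$, extended by zero, and let $v=z(\cdot/T)$. Then $\|\dot v\|=O(T^{-1/2})$ and $\|\bP v-p(v)\|=o(T^{1/2})$. Letting $T\to\infty$ in \eqref{eq:cyc} gives $\int_0^1\dot z^Tp(z)\,dt\le0$. Reversing the path gives equality. Hence $p=\nabla\Phi$ for some $\Phi$ with $\Phi(0)=0$.

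\emph{Cycles with one fast step.} It remains to show that, for all $\xi,\zeta$,
\begin{equation}\label{eq:semi}
\Phi(\zeta)-\Phi(\xi)\ge p(\xi)^T(\zeta-\xi)-\tfrac\gamma2|\zeta-\xi|^2,
\end{equation}
since this is convexity of $\Phi+\frac\gamma2|\cdot|^2$. Dividing (H1) by $h$ and letting $h\to0$ shows that, for $v\in\cS$, the output $y=\bP v$ lies in $\cS$ and
\begin{equation}\label{eq:der}
\|\dot y\|\le\gamma\|\dot v\|+M\|v\|.
\end{equation}

Let $u$ move linearly from $0$ to $\xi$ on $[0,T]$, stay at $\xi$ on $[T,2T]$, return linearly to $0$ on $[2T,3T]$, and vanish afterwards. Since $\|\bP u-p(u)\|=o(T^{1/2})$, there is $t_0=t_0(T)\in[T,2T]$ such that $(\bP u)(t_0)\to p(\xi)$ as $T\to\infty$.

For an integer $N\ge1$, let $\vartheta(s)=(1-s)^N$ on $[0,1]$. Define $v\in\cS$ as follows. It equals $u$ up to time $t_0$. On $E=[t_0,t_0+1]$ it is $v(t_0+s)=\zeta-(\zeta-\xi)\vartheta(s)$. It then moves linearly from $\zeta$ to $0$ in time $T$ and stays there. Let $y=\bP v$. By causality and continuity, $y(t_0)=(\bP u)(t_0)$.

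Integration by parts gives
\[
\int_E\dot v^Ty\,dt\ge(\zeta-\xi)^Ty(t_0)-|\zeta-\xi|\,\|\vartheta\|\,\|\dot y\|.
\]
We have $\|\vartheta\|^2=1/(2N+1)$ and $\|\dot\vartheta\|^2=N^2/(2N-1)$ on $[0,1]$. For fixed $T$, \eqref{eq:der} therefore gives $\limsup_{N\to\infty}\|\vartheta\|\|\dot y\|\le\gamma|\zeta-\xi|/2$.

The supremum and total variation of $v$ are bounded uniformly in $T$ and $N$, so $\mu(v)=O(1)$. Also $\|v\|=O(T^{1/2})$. Hence $\|y-p(v)\|=o(T^{1/2})$ uniformly in $N$. Outside $E$, the norm of $\dot v$ is $O(T^{-1/2})$. Consequently
\[
\int_{\R\setminus E}\dot v^Ty\,dt=\Phi(\xi)-\Phi(\zeta)+o(1)\qquad(T\to\infty),
\]
uniformly in $N$. By \eqref{eq:cyc}, the two integrals have nonpositive sum. Letting first $N\to\infty$ and then $T\to\infty$ proves \eqref{eq:semi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Well-posedness is part of Proposition~\ref{prop:apriori}.

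\emph{Step 1: the fields $f$ and $g$.} In both cases of Assumption~\ref{ass:ni}, $\bP$ and $\bC$ are weakly NI; in case (b) this follows from Lemma~\ref{lem:rel}(a). By Proposition~\ref{prop:cone}, so are $\bP-p_\infty$ and $\bC-c_\infty$. We have $f(\xi)=(f_1(\xi_1),f_2(\xi_2))$, where
\[
f_1=p-p_\infty+\alpha I,\qquad f_2=c-c_\infty+\beta I.
\]
Lemma~\ref{lem:convex}, applied with constants smaller than $\alpha$ and $\beta$, shows that $f_1,f_2$ are strongly monotone gradient fields. The field $g$ is also a gradient, since $(\xi_2,\xi_1)=\nabla(\xi_1^T\xi_2)$. The equation $g(\xi)=x$ reads $\xi=F_\infty^{-1}(x-\Sigma\xi)$, whose right side is a $\rho$-contraction in $|\cdot|_+$. Thus $g$ has a Lipschitz inverse. By Lemma~\ref{lem:leg}, $f^{-1}$ and $g^{-1}$ are gradient fields.

Stability implies $m(\bF)>0$ and hence (i). We therefore assume (i) from now on, and prove that stability is equivalent to (ii).

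\emph{Step 2: deformation.} For $\tau\in[0,1]$ let
\[
\bP_\tau=(1-\tau)\bP+\tau(p_\infty-\alpha I+\bR_{f_1}),\qquad\bC_\tau=(1-\tau)\bC+\tau(c_\infty-\beta I+\bR_{f_2}).
\]
By Example~\ref{ex:R} and Proposition~\ref{prop:cone}, these systems are weakly NI and have characteristics $p$ and $c$. If $\tau>0$ and $w_k(\bP_\tau)\to0$, then $w_k(\bR_{f_1})\to0$, because the other terms have nonnegative lower limit. By \eqref{eq:Rstrict} and \eqref{eq:slow}, $\bP_\tau$ is weakly SNI for $\tau>0$. So Assumption~\ref{ass:ni} holds for all $\tau\in[0,1]$.

Moreover, $\gamma_\infty(\bP_\tau-p_\infty)\le\alpha$ and $\gamma_\infty(\bC_\tau-c_\infty)\le\beta$. So Assumption~\ref{ass:hf} holds with $(\kappa\alpha,\kappa\beta,\kappa\rho)$ for any $\kappa\in(1,1/\rho)$. By Proposition~\ref{prop:apriori} and Lemma~\ref{lem:hom}, $\cl$ is stable if and only if $\bP_1\,\#\,\bC_1$ is.

Let $x=(\bR_{f_1}u_1,\bR_{f_2}u_2)$. The equations of $\bP_1\,\#\,\bC_1$ are $g(u)=x+d$ and $\dot x=u-f^{-1}(x)$, with $x(0)=0$. Equivalently,
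\begin{equation}\label{eq:flow}
u=g^{-1}(x+d),\qquad\dot x=-\nabla W(x)+e,\qquad e=g^{-1}(x+d)-g^{-1}(x),
\end{equation}
and $|e|\le K|d|$. For any $x$, the point $\xi=f^{-1}(x)$ satisfies $F_0(\xi)=g(\xi)-g(g^{-1}(x))$. Hence $|F_0(\xi)|\le K|\nabla W(x)|$. Since $|x|\le K|\xi|$, \eqref{eq:F0} gives $\delta'>0$ with
\begin{equation}\label{eq:grad}
|\nabla W(x)|\ge\delta'|x|\qquad\text{for all }x.
\end{equation}

\emph{Step 3: stability implies (ii).} Given $x_*$, let $x(t)=tx_*$ on $[0,1]$, and let $\dot x=-\nabla W(x)$ afterwards. Put $u=\dot x+f^{-1}(x)$ and $d=g(u)-x$. This is a solution of the loop in which $d$ is bounded and vanishes for $t>1$. Stability gives $u\in\cL_2$. Hence $x\in\cS$ and $x(t)\to0$. Since $W(x(t))$ is nonincreasing for $t\ge1$, we get $W(x_*)\ge0$.

\emph{Step 4: (ii) implies stability.} Let $\ell$ be a Lipschitz constant of $\nabla W$. For small $x$,
\[
0\le W\big(x-\nabla W(x)/\ell\big)\le W(x)-|\nabla W(x)|^2/(2\ell).
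\]
By \eqref{eq:grad}, $W$ is then a local strict Lyapunov function for $\dot x=-\nabla W(x)$. The basin of attraction $\mathcal O$ of the origin is thus open and nonempty, and $W\ge0$ on $\mathcal O$.

If $W\ge0$ along a whole forward trajectory, then $\nabla W(x)\in\cL_2$. By \eqref{eq:grad}, both $x$ and $\dot x$ are square integrable, so $x(t)\to0$. The complement of $\mathcal O$ is therefore the set of points whose trajectories enter $\{W<0\}$, which is also open. By connectedness, $\mathcal O=\R^{2n}$, and $W\ge0$ everywhere.

Along \eqref{eq:flow} we have $\frac{d}{dt}W(x)\le-\frac12|\nabla W(x)|^2+\frac12|e|^2$. Integrating and using \eqref{eq:grad} gives $\delta'\|\bT_Tx\|\le K\|\bT_Td\|$. Since $|u|\le K(|x|+|d|)$, the loop is stable.
\end{proof}

\subsection{Useful Corollaries}
Let $\nu(\cdot)$ denote the number of negative eigenvalues of a symmetric matrix.

\begin{corollary}\label{cor:diff}
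Let Assumptions~\ref{ass:ni} and~\ref{ass:hf} hold, with $p,c,p_\infty,c_\infty$ differentiable at the origin. Then $\cl$ is stable if and only if (i) holds and $\nu(F_0'(0))=\nu(F_\infty'(0))$. If $\gamma_\infty(\bP)=\gamma_\infty(\bC)=0$, it is stable if and only if (i) holds and $\lambda_{\max}(p'(0)c'(0))<1$.
\end{corollary}
\begin{proof}
Assume (i). All Jacobians below are taken at the origin. They are symmetric because the fields are gradients. By \eqref{eq:grad}, the Hessian $H=(f')^{-1}-(g')^{-1}$ of $W$ is nonsingular. So (ii) is equivalent to $\nu(H)=0$. Since $f'>0$, the two Schur complements of $\left[\begin{smallmatrix}g'&I\\I&(f')^{-1}\end{smallmatrix}\right]$ give
\[
\nu(g')+\nu(H)=\nu(g'-f')=\nu(F_0').
\]
By \eqref{eq:hf}, $F_\infty'+s\Sigma$ is nonsingular for $s\in[0,1]$. Hence $\nu(g')=\nu(F_\infty')$, which proves the first claim.

For the second, take $p_\infty=c_\infty=0$. Lemma~\ref{lem:convex} gives $p',c'\ge0$. The matrix $\left[\begin{smallmatrix}-sp'&I\\I&-sc'\end{smallmatrix}\right]$ is nonincreasing in $s$ and has $n$ eigenvalues of each sign at $s=0$. It has the same inertia at $s=1$ exactly when it is nonsingular for all $s\in[0,1]$. This means $\det(I-s^2p'c')\ne0$ on $[0,1]$, that is, $\lambda_{\max}(p'c')<1$.
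\end{proof}
The second statement is a global nonlinear form of the DC gain theorem of \cite{LP08}. We claim no novelty for rational LTI loops, for which \cite{LC17} gives an exact test.

The next corollary is a corrected form of \cite[Theorem~1]{ZCK}. Say that $\bP$ has the \emph{pulse property} if, for every $\xi$, its response $y$ to $\xi1_{[0,T]}$ is integrable and $\bar y/T\to p(\xi)$ as $T\to\infty$. The systems of Lemma~\ref{lem:ss} have this property, since for them $\bar y=Tp(\xi)+O(1)$.

\begin{corollary}\label{cor:repair}
Let Assumption~\ref{ass:ni} and case (I) of Remark~\ref{rem:cases} hold. If (i) holds with $\tau c$ in place of $c$ for every $\tau\in[0,1]$, then $\cl$ is stable. In particular, it is stable if \eqref{eq:iqc} holds and both systems have the pulse property.
\end{corollary}
\begin{proof}
The loop $\bP\,\#\,0$ is stable. The first claim follows by applying Proposition~\ref{prop:apriori} and Lemma~\ref{lem:hom} to $\bP\,\#\,(\tau\bC)$. For the second, let $y=p(\xi)$ and $\xi'=\tau c(y)$. Long pulses in \eqref{eq:iqc} give $q(y,\xi)\le-\epsilon|\xi|^2$ and $q(y,\xi')\ge0$. Hence $\epsilon|\xi|^2\le q(y,\xi')-q(y,\xi)\le K|\xi|\,|\xi-\xi'|$.
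\end{proof}

\begin{corollary}\label{cor:siso}
Let $n=1$, and let Assumption~\ref{ass:ni} and case (I) of Remark~\ref{rem:cases} hold. Then $\cl$ is stable if and only if $\sup_{\xi\ne0}c(p(\xi))/\xi<1$.
\end{corollary}
\begin{proof}
Sufficiency follows from Corollary~\ref{cor:repair}. Suppose the loop is stable, so that (i) and (ii) hold. Let $\deg$ denote the local Brouwer degree at the origin. The gradient of a $C^1$ function has local degree one at an isolated critical point that is a local minimum \cite{Am82}. Thus $\deg\nabla W=1$.

Here $g$ is linear with determinant $\alpha\beta-1<0$, and $\nabla W\circ f=g^{-1}\circ F_0$. Strong monotonicity gives $\deg f=1$. Hence $\deg F_0=-1$.

Let $e(s)=s-c(p(s))$. The shear $(s,z)\mapsto(s,z+p(s))$ has degree one and turns $F_0$ into $(z,\,s-c(z+p(s)))$. The homotopy $(z,\,s-c(\tau z+p(s)))$ vanishes only at the origin and joins this map to $(z,e(s))$. So $\deg F_0=-\deg e$, and $\deg e=1$. This means $se(s)>0$ for $s\neq0$. Together with (i), this is the claim.
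\end{proof}

\section{Illustrative Examples}\label{sec:ex}
\subsection{Feedback Connection of Two Nonlinear Structures}
For a strongly monotone scalar field $r$ and $\sigma>0$, consider
\begin{equation}\label{eq:msd}
\ddot y+\sigma\dot y+r^{-1}(y)=u,\qquad y(0)=\dot y(0)=0.
\end{equation}
Under a constant input $\xi$, put $z=y-r(\xi)$. For small $\epsilon>0$, the function
\[
\tfrac12\dot z^2+\int_0^z\big(r^{-1}(r(\xi)+s)-\xi\big)ds+\epsilon z\dot z
\]
is comparable to $z^2+\dot z^2$ and decays exponentially, uniformly in $\xi$. By Lemma~\ref{lem:ss}, the system has characteristic $r$ and zero high-frequency gain. Since $\ip{u}{\dot y}=\sigma\|\dot y\|^2$, it is weakly SNI by Lemma~\ref{lem:rel}(b).

Let $\bP$ be \eqref{eq:msd} with $r$ of slope $4$ on the positive half-line and $1/8$ on the negative one. Let $\bC$ be $\lambda>0$ times a system \eqref{eq:msd} with these slopes exchanged. Then $c(p(\xi))=\lambda\xi/2$. By Corollary~\ref{cor:siso}, for any positive damping coefficients, the loop is stable exactly when $\lambda<2$.

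By Proposition~\ref{prop:rigid}, neither system is band NI. Furthermore, \eqref{eq:iqc} is infeasible for every $\lambda\ge1/16$. Long pulses would give $q(4,1)<0$ and, with $\tau=1/(16\lambda)$, also $q(-4,-1)\ge0$.

\subsection{Feedback Connection with Large Nonlinear Feedthrough}
Let $\bP$ and $\bC$ both be given by
\[
\dot x=-x+u,\qquad y=\lambda x-3u+\sin u,\qquad\lambda>0.
\]
They are weakly SNI by Proposition~\ref{prop:cone}, \eqref{eq:Rstrict} and \eqref{eq:slow}. Take $p_\infty(\xi)=c_\infty(\xi)=-3\xi+\sin\xi$. The product of the feedthrough slopes lies between $4$ and $16$. Nevertheless $F_\infty'\ge I$ everywhere, so case (II) of Remark~\ref{rem:cases} applies.

The eigenvalues of $F_0'(0)$ are $1-\lambda$ and $3-\lambda$. For $\lambda<1$, we have $|c(p(\xi))|\ge(2-\lambda)^2|\xi|$, which gives (i). For $\lambda=1$, \eqref{eq:F0} fails. By Corollary~\ref{cor:diff}, the loop is stable exactly when $\lambda<1$.

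\subsection{Counterexamples without Regularity}
The proof in \cite{ZCK} passes from limits that hold for each fixed signal to cut-off frequencies that serve all signals. This step can fail at either end of the spectrum.

\begin{proposition}\label{prop:counter}
There are two scalar LTI loops $\bP_\pm\,\#\,\bC_\pm$ that satisfy all hypotheses of \cite[Theorem~1]{ZCK}, as recalled in Section~\ref{sec:main}, and are not stable. The loop with subscript $+$ satisfies Assumption~\ref{ass:ni}. The loop with subscript $-$ satisfies Assumption~\ref{ass:hf}.
\end{proposition}
\begin{proof}
\emph{A narrow resonance.} For $0<\eta\le1/16$, let
\[
Z_\eta(s)=\frac{\eta(s^2+1)}{s^2+\eta s+1},\qquad H_\eta(s)=\frac{\eta}{s^2+1+\eta+sZ_\eta(s)}.
\]
The poles of $H_\eta$ are roots of $s^4+2\eta s^3+(2+\eta)s^2+\eta(2+\eta)s+1+\eta$. The second and third Hurwitz determinants are $\eta(2+\eta)$ and $\eta^4$, so $H_\eta$ is stable. Its impulse response $h_\eta$ solves $\ddot h+(1+\eta)h+Z_\eta\dot h=0$ with $h(0)=0$ and $\dot h(0)=\eta$. Since $Z_\eta$ is positive real, $\dot h^2+(1+\eta)h^2\le\eta^2$. Thus $|h_\eta|\le\eta$.

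With $z=(1-\omega^2)/\eta$,
\[
\frac1{H_\eta(j\omega)}=1+z\Big(1+\frac{\omega^2}{z^2+\omega^2}\Big)+j\,\frac{\omega z^2}{z^2+\omega^2}.
\]
So $H_\eta(j)=1$, and $\mathrm{Im}\,H_\eta(j\omega)<0$ for all other $\omega>0$. The real part of the right side is at least $1/2$ for $z\ge-1/4$, and has modulus at least $|z|/2$ for $|z|\ge2$. For $-2\le z\le-1/4$ and $\omega>0$, we have $1\le\omega^2\le9/8$, and the imaginary part is at least $1/19$. Therefore
\begin{equation}\label{eq:Hb}
|H_\eta(j\omega)|\le19\ \text{ for all }\omega,\qquad|H_\eta(j\omega)|\le4\eta\ \text{ for }|\omega|\notin(2^{-1/2},2^{1/2}).
\end{equation}

\emph{The plants.} For $k\ge1$, put $\eta_k=4^{-k-1}$ and $\omega_k=2^{\pm k}$. Let $\bP_\pm$ be convolution with $\sum_k\omega_kh_{\eta_k}(\omega_kt)$. This series converges uniformly to a bounded function, so $\gamma(\bP_\pm)=0$. By \eqref{eq:Hb}, the series
\[
\hat P_\pm(j\omega)=\sum_{k\ge1}H_{\eta_k}(j\omega/\omega_k)
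\]
has partial sums bounded by $20$. It converges locally uniformly for $\omega\ne0$, and on all of $\R$ for the sign $+$. By dominated convergence, $\bP_\pm$ is a bounded linear operator on $\cL_2$ with this frequency response. The imaginary part is continuous and negative on $(0,\infty)$, so $\bP_\pm$ is band SNI.

Let $p_0=\sum_k\eta_k/(1+\eta_k)<1/12$. Then $\hat P_+(0)=p_0$. Dominated convergence, using \eqref{eq:Hb}, gives as $k\to\infty$
\begin{equation}\label{eq:lim}
\hat P_+(j\omega_k)\to1,\qquad\hat P_-(j\omega_k)\to1+p_0,\qquad\hat P_-(j\sqrt2\,\omega_k)\to p_0.
\end{equation}
It also gives $\hat P_-(j\omega)\to0$ as $\omega\to\infty$.

\emph{The loops.} Take the constant gains $\bC_+=1$ and $\bC_-=1/(1+p_0)$. They are band NI, and the instantaneous gain condition holds with $\alpha=1/2$. Suppose $u$ and $y=\bP_\pm u$ lie in $\cL_1\cap\cL_2$, so that $\hat u$ and $\hat y$ are continuous. For the sign $+$, we get $\bar y=p_0\bar u$. For the sign $-$, \eqref{eq:lim} forces $\bar u=\bar y=0$. In both cases \eqref{eq:iqc} holds with $q(y,u)=y^2-u^2$ and $\epsilon=1/2$.

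However, \eqref{eq:lim} gives $1-\bC_\pm\hat P_\pm(j\omega_k)\to0$. Let $u_1$ be a long sinusoidal burst of frequency $\omega_k$, and let $u_2=\bP_\pm u_1$. Then $d_2=0$, and $\|d_1\|/\|u_1\|$ can be made arbitrarily small. Neither loop is stable.

Finally, Proposition~\ref{prop:lti} shows that $\bP_+$ has a characteristic and that $\gamma_\infty(\bP_-)=0$. This proves the last two claims.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:con}
Under Assumptions~\ref{ass:ni} and~\ref{ass:hf}, finite-gain stability of a loop of nonlinear NI systems is decided exactly by the static characteristics and the feedthrough maps. The proof deforms the loop into a gradient flow without changing its static behaviour.

The theorem requires stable open-loop systems and globally Lipschitz static maps, and it concerns zero initial conditions. It therefore does not contain the Lyapunov results of \cite{GP22,SM26}. Extensions to lossless plants, superlinear springs and hysteretic characteristics are left for future work, as are explicit bounds on the closed-loop gain.

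\end{document}
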